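\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\N{{\mathcal N}}
\def\one{{\mathbf 1}}
\def\detp{\det\nolimits_+}
\def\Fiso{F^{\rm iso}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On comparing peak heights of smooth nonstationary Gaussian fields with the isotropic formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the heights of local maxima (peaks) of a smooth unit-variance Gaussian field, with nondegenerate gradient and otherwise arbitrary covariance, with the classical stationary isotropic tail distribution $\Fiso_\rho$. Here $\rho$ is any upper bound on a conditional correlation between the field and its Hessian, and $\rho=1$ is always allowed. For centered fields in 2D, the expected number of peaks above any level $u$ is at most $\Fiso_\rho(u)$ times the expected number of all peaks. This holds on the sphere and the torus, and on planar domains up to an explicit boundary term. The inequality is sharp, can fail at individual points, and is a consequence of the Gauss--Bonnet theorem. In 1D, the same inequality holds, up to a boundary term, for the noise at the peaks under an arbitrary smooth trend. Both dimensions are critical: the statement with trends fails from dimension two on, and the centered statement fails, for some $\rho<1$, from dimension three on. In every dimension $N\ge2$, a lower bound on the sectional curvature of the induced metric gives an explicit pointwise bound for centered fields. In particular, isotropic p-values are valid up to a factor $1.036$ for every centered stationary field on $\R^3$.
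\end{abstract}

\section{Introduction}

A standard way to detect signals or change points in smooth noise is to find the peaks of the observed field and attach a p-value to the height of each \cite{SGA11,CS17,CHS20}. The null distribution commonly used is that of a centered stationary isotropic Gaussian field. It is explicit and depends on one parameter \cite{CL67,BBKS86,BE87,CS15,CS18}. In applications, however, the noise is often neither stationary nor isotropic \cite{ENK16}.

Work on this gap has mostly sought exact formulas. Cheng \cite{C25} showed that, for a centered unit-variance process in 1D, the stationary formula remains exact once its parameter is replaced by a conditional correlation $\rho_t$. He also treated trends, and observed that one parameter no longer suffices for nonisotropic planar fields. The isotropic formula extends to diffeomorphic images of isotropic fields \cite{CS20}. Zhao et al.\ \cite{ZCDS25} gave numerical methods for general covariances, and Cheng, Yu and Cao \cite{CYC26} reduced the case of a general field on a surface to low-dimensional integrals. These general methods need the whole joint covariance of the field, its gradient and its Hessian at every point. They do not say whether the isotropic formula errs on the safe side when its assumptions fail. That is the question we study.

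Specifically, let $X=Z+m$, where $Z$ is a centered unit-variance Gaussian field on an $N$-dimensional parameter set $T$ and $m$ is a deterministic trend. For $D\subset T$, let
\begin{align*}
M(X,D)&=\#\{t\in D:\nabla X(t)=0,\ \nabla^2X(t)\prec0\},\\
M_u(X,D)&=\#\{t\in D:X(t)>u,\ \nabla X(t)=0,\ \nabla^2X(t)\prec0\}.
\end{align*}
Let $\rho_t\in(0,1]$ be the largest conditional correlation, given $\nabla Z(t)=0$, between $Z(t)$ and a linear combination of its second derivatives. In 1D this is the absolute value of the parameter in \cite{C25}. Let $\Fiso_\rho(u)$ be the probability that a peak exceeds $u$ for a centered stationary isotropic field on $\R^N$ with $\rho_t\equiv\rho$. In the following summary, $\rho\in(0,1]$ is any constant with $\rho\ge\rho_t$ for all $t$.

Our main result is Theorem \ref{thm:2D}. For every centered field on the two-dimensional sphere or torus, however nonstationary or nonisotropic,
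\begin{equation}\label{eq:main}
\E[M_u(Z,T)]\le\Fiso_\rho(u)\,\E[M(Z,T)],\qquad u\in\R.
\end{equation}
On a planar domain with smooth boundary, the same holds once a quarter of the number of maxima along the boundary is added to the count on the right. Taking $\rho=1$ gives a bound that needs no knowledge of the correlation structure, with
\begin{equation}\label{eq:Berry}
\Fiso_1(u)=2\sqrt3\,u\phi(u)+2\Psi(\sqrt3\,u),\qquad u\ge0.
\end{equation}
The pointwise version of \eqref{eq:main} is false, by an arbitrarily large factor. We show that the local excess of high peaks is at most a fixed multiple of minus the Gaussian curvature of the metric induced by $Z$. The Gauss--Bonnet theorem then controls the total excess.

In 1D, Theorem \ref{thm:1D} gives the same inequality, up to a boundary term, for the values of the noise at the peaks of $Z+m$, for every smooth trend $m$. For centered fields in dimension $N\ge2$, Theorem \ref{thm:curv} bounds the peak height distribution at a point by an explicit distribution that depends only on $N$, $\rho$ and a lower bound on the normalized sectional curvature. For centered stationary fields on $\R^3$, this bound is at most $1.036\,\Fiso_\rho(u)$ (Corollary \ref{cor:3D}). Section \ref{sec:counter} shows that the restrictions on the dimension are necessary: trends destroy the inequality for $N\ge2$, and nonstationarity alone can violate it for $N\ge3$.

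Several ingredients come from earlier work. The induced metric and the formula for its curvature are from \cite{AT07}. Regression of the height on the Hessian is also used in \cite{CYC26}. The subharmonicity in Lemma \ref{lem:compare} is related to \v{S}ver\'ak's theorem \cite{S92} that the determinant, truncated to the positive definite cone, is quasiconvex. Our use of spherical means is in the spirit of the eigenfunction comparisons in \cite{SYC75,Chiti82}.

Throughout, $T$ is a smooth manifold without boundary, for example an open subset of $\R^N$, and $D\subset T$ is open and relatively compact. The trend and the sample paths of $Z$ are $C^\infty$, and $\nabla Z(t)$ is nondegenerate for each $t$. The Hessian may be degenerate. We write $\phi$, $\Phi$ and $\Psi=1-\Phi$ for the standard normal density, distribution function and tail, and $\detp B=\det(B)\one_{\{B\succ0\}}$. We often use \emph{Chebyshev's inequality} in the following form. Let $\mu$ be a finite measure on an interval, let $a$ be bounded with $\int a\,d\mu=0$, and let $b$ be integrable. If $a$ and $b$ are monotone in opposite directions, then $\int ab\,d\mu\le0$.

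\section{Nonstationary Gaussian Fields}

\subsection{Notations and standard facts}
The covariance of $\nabla Z$ is a Riemannian metric on $T$, called the induced metric. Gradients, Hessians, the volume $dV$ and the sectional curvature $K$ refer to this metric, and tensors are written in an orthonormal frame. Put $A_t=-\nabla^2Z(t)$. By \cite[Section 12.2]{AT07}, $\nabla Z(t)$ is standard normal and independent of $(Z(t),A_t)$, and
\begin{equation}\label{eq:Gauss}
\E[Z(t)A_t]=I,\qquad \E[A_t(v,v)A_t(w,w)-A_t(v,w)^2]=K_t(v,w)
\end{equation}
for orthonormal $v,w$. A stationary field on $\R^N$ has $K\equiv0$.

For a bounded Borel function $\psi$, the Kac--Rice formula \cite[Theorems 6.2 and 6.4, Proposition 6.5]{AW09} gives
\begin{equation}\label{eq:KR}
\E\sum_{\substack{t\in D\\ \text{peak of }X}}\psi(Z(t))=\frac1{(2\pi)^{N/2}}\int_De^{-|\nabla m(t)|^2/2}\,\E\big[\psi(Z(t))\detp(A_t-\nabla^2m(t))\big]\,dV(t),
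\end{equation}
and almost surely all critical points are nondegenerate. The peak height distribution of the centered field $Z$ at $t$ is \cite{CS15}
\[
F_t(u)=\frac{G_t(u)}{J_t},\qquad G_t(u)=\E[\one_{\{Z(t)>u\}}\detp A_t],\qquad J_t=\E[\detp A_t].
\]
By \eqref{eq:Gauss}, $A_t-Z(t)I$ is independent of $Z(t)$. Dominated convergence therefore gives $\E[\detp A_t\,|\,Z(t)=x]\sim x^N$ as $x\to\infty$. Hence $J_t>0$ and
\begin{equation}\label{eq:tail}
F_t(u)\sim u^{N-1}\phi(u)/J_t,\qquad u\to\infty.
\end{equation}

\subsection{The conditional correlation parameter}
In this notation, $\rho_t^2={\rm Var}(\E[Z(t)\,|\,A_t])$, which is positive by \eqref{eq:Gauss}. Let
\[
n=N(N+1)/2-1,
\]
and let $Y,\N\in\R$ and $\xi\in\R^n$ be independent and standard normal.

\begin{lemma}\label{lem:canon}
For each $t$ there are symmetric matrices $W_1,\dots,W_n$ such that, with $H(y,z)=yI+\sum_jz_jW_j$,
\[
(Z(t),A_t)\overset d=\Big(\rho_tY+\sqrt{1-\rho_t^2}\,\N,\ \rho_t^{-1}H(Y,\xi)\Big).
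\]
Moreover, $H(y,z)\ne0$ whenever $y\ne0$.
\end{lemma}

\begin{proof}
Write $\E[Z(t)\,|\,A_t]=\rho_t\ell(A_t)$ with $\ell$ linear, and take $Y=\ell(A_t)$. Then $Z(t)-\rho_tY$ is independent of $A_t$, and $\E[YA_t]=\rho_t^{-1}I$. The entries of $A_t$ span a Gaussian space of dimension at most $n+1$. Complete $Y$ to an orthonormal basis of this space and expand $\rho_tA_t$ in it, adding variables with $W_j=0$ if needed. Finally, $\ell(H(Y,\xi))=\rho_tY$ almost surely, so $\ell(H(y,z))=\rho_ty$ for all $(y,z)$.
\end{proof}

For $\rho\in(0,1]$ and $u\in\R$, define the nondecreasing function
\[
\psi_{\rho,u}(y)=\P\big(\rho y+\sqrt{1-\rho^2}\,\N>u\big).
\]
The next lemma allows $\rho_t$ to be replaced by an upper bound.

\begin{lemma}\label{lem:rho}
Let $\rho_t\le\rho\le1$, $a\in\R$ and $\varphi=\psi_{\rho,u}-a$. For every symmetric matrix $B$,
\[
\E\big[(\one_{\{Z(t)>u\}}-a)\detp(A_t-B)\big]\le\rho_t^{-N}\,\E\big[\varphi(Y)\detp(H(Y,\xi)-\rho_tB)\big].
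\]
\end{lemma}

\begin{proof}
The function $g(y)=\E[\detp(H(y,\xi)-\rho_tB)]$ is nondecreasing. Let $r=\rho_t/\rho$ and $Y'=rY+\sqrt{1-r^2}\,\N'$, with a further independent standard normal $\N'$. In Lemma \ref{lem:canon} we may represent $Z(t)$ as $\rho Y'+\sqrt{1-\rho^2}\,\N$. The left side is then $\rho_t^{-N}\E[\varphi(Y')g(Y)]$. Since $(Y,Y')$ is exchangeable,
\[
\E[\varphi(Y)g(Y)]-\E[\varphi(Y')g(Y)]=\tfrac12\E\big[(\varphi(Y)-\varphi(Y'))(g(Y)-g(Y'))\big]\ge0.\qedhere
\]
\end{proof}

\subsection{The isotropic case}
If $Z$ is stationary and isotropic on $\R^N$, then
\[
{\rm Cov}(A_{ij},A_{kl})=\kappa^{-2}(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),
\]
where $\kappa$ is the parameter of \cite{CS15,CS18}. The traceless part of $A_t$ is independent of $(Z(t),\tr A_t)$. It follows that $\rho_t^2=N\kappa^2/(N+2)$ and $H(Y,\xi)=YI+W^0$, where $W^0$ is the traceless part of a GOE matrix with off-diagonal variance $N/(N+2)$. Thus
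\begin{equation}\label{eq:Fiso}
\Fiso_\rho(u)=\frac{\E[\psi_{\rho,u}(Y)\detp(YI+W^0)]}{\E[\detp(YI+W^0)]}.
\end{equation}
The value $\rho=1$ is attained when the spectral measure is uniform on a sphere. Mixing this field with an independent Gaussian constant gives every $\rho\in(0,1)$. Explicitly,
\[
\Fiso_\rho(u)=\begin{cases}
\displaystyle\int_0^\infty\psi_{\rho,u}(y)\,ye^{-y^2/2}\,dy,&N=1,\\[3mm]
\displaystyle2\sqrt3\int_0^\infty\psi_{\rho,u}(y)\,(y^2-1+e^{-y^2})\phi(y)\,dy,&N=2.
\end{cases}
\]
For $N=2$ and $\rho=1$ this is \eqref{eq:Berry}.

\section{Nonstationary Gaussian Processes with Trends}

We begin in 1D, where the method is easiest to see. The local excess of high peaks is bounded by an exact derivative.

\begin{theorem}\label{thm:1D}
Let $N=1$, let $D$ be an interval, and suppose $\rho_t\le\rho\le1$ on $D$. Then, for every smooth trend $m$ and every $u\in\R$,
\begin{equation}\label{eq:1D}
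\E\,\#\{t\in D:t\text{ is a peak of }X,\ X(t)-m(t)>u\}\le\Fiso_\rho(u)\Big(\E[M(X,D)]+\frac12\Big).
\end{equation}
If instead $D=T$ is a circle, then \eqref{eq:1D} holds without the term $\frac12$.
\end{theorem}

\begin{proof}
Let $\varphi=\psi_{\rho,u}-\Fiso_\rho(u)$. It is nondecreasing and has zero integral against $\mu(dy)=y\phi(y)dy$ on $(0,\infty)$. In particular, $\varphi\le0$ on $(-\infty,0]$. Put $c=-\E[\varphi(Y)\one_{\{Y>0\}}]$. Chebyshev's inequality with the function $1/y$ gives $c\ge0$, and $\varphi\ge-\Fiso_\rho(u)$ gives $c\le\Fiso_\rho(u)/2$.

For $\beta\in\R$, we have $(y-\beta)_+=y-\beta+(\beta-y)_+$, and $(\beta-y)_+/y$ is nonincreasing on $(0,\infty)$. Dropping the event $\{Y\le0\}$ and using Chebyshev's inequality again,
\[
\E[\varphi(Y)(Y-\beta)_+]\le c\beta+\int_0^\infty\varphi(y)\frac{(\beta-y)_+}{y}\,\mu(dy)\le c\beta.
\]
Parametrize $D$ by arc length in the induced metric. Lemma \ref{lem:rho} and the last display with $\beta=\rho_tm''(t)$ give
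\[
\E\big[(\one_{\{Z(t)>u\}}-\Fiso_\rho(u))(A_t-m''(t))_+\big]\le c\,m''(t).
\]
By \eqref{eq:KR}, the left side of \eqref{eq:1D} exceeds $\Fiso_\rho(u)\E[M(X,D)]$ by at most
\[
c\int_D\phi(m'(t))m''(t)\,dt=c\int_D\frac d{dt}\Phi(m'(t))\,dt.
\]
This is at most $c$ on an interval and is zero on a circle.
\end{proof}

\begin{remark}
Let $\Fiso_\rho(u_\alpha)=\alpha$. The expected number of peaks at which the lower confidence bound $m(t)\ge X(t)-u_\alpha$ fails is at most $\alpha(\E[M(X,D)]+\frac12)$. The same bound holds for the expected number of significant peaks at which $m(t)\le0$. The signal need not be strong, sparse or unimodal, and its derivatives need not be estimated. A different approach to selection uses the observed Hessian; see \cite{TLT16,GT25}.
\end{remark}

\section{Gaussian Fields with Curvature Bounded Below}

In this section $N\ge2$ and $m\equiv0$. We fix $t$, take $H$ from Lemma \ref{lem:canon}, and put
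\[
f(y,z)=\detp H(y,z),\qquad(y,z)\in\R\times\R^n.
\]
This function is continuous and positively homogeneous of degree $N$. For any function $h$ with this homogeneity, $\bar h(s)$ denotes the mean of $h(1,z)$ over the sphere $|z|=s$.

\subsection{The comparison distribution}
For $k\le1$, let $\mathcal L_k=(1-k)\partial_y^2+\Delta_z$ and
\[
p_k(y,z)=\sum_{0\le j\le N/2}\frac{(-1)^jN!\,(1-k)^j}{4^jj!\,(N-2j)!\,(n/2)_j}\,y^{N-2j}|z|^{2j},
\]
where $(x)_j=x(x+1)\cdots(x+j-1)$. Since $\Delta_z|z|^{2j}=4j(n/2+j-1)|z|^{2j-2}$, we have $\mathcal L_kp_k=0$. On the unit sphere, $p_0$ is a multiple of the Gegenbauer polynomial $C_N^{(n-1)/2}(y)$, so $\bar p_0$ has a smallest positive zero $s_0$. Put $s_k=s_0/\sqrt{1-k}$, with $s_1=\infty$, and define
\begin{equation}\label{eq:model}
f_k=p_k\one_{\{y>0,\ |z|<s_ky\}},\qquad F^*_{k,\rho}(u)=\frac{\E[\psi_{\rho,u}(Y)f_k(Y,\xi)]}{\E[f_k(Y,\xi)]}.
\end{equation}
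Both expectations are one-dimensional integrals, because for $y>0$,
\[
\E[f_k(y,\xi)]=\sum_{0\le j\le N/2}\frac{(-1)^jN!\,(1-k)^j}{2^jj!\,(N-2j)!}\,y^{N-2j}\,\P\big(\chi^2_{n+2j}<s_k^2y^2\big).
\]
From now on we abbreviate $\E[\varphi(Y)h(Y,\xi)]$ to $\E[\varphi h]$.

Let $\varphi$ be bounded, and let $h$ be locally bounded and homogeneous of degree $N$. The substitution $z=ys\omega$ with $|\omega|=1$ gives
\begin{equation}\label{eq:polar}
\E[\varphi h\one_{\{Y>0\}}]=\int_0^\infty\tilde\varphi(s)\bar h(s)\,\nu(ds),\qquad\tilde\varphi(s)=\E\,\varphi\Big(\frac{\chi_{N+n+1}}{\sqrt{1+s^2}}\Big),
\end{equation}
where $\nu(ds)$ is a positive constant times $s^{n-1}(1+s^2)^{-(N+n+1)/2}ds$.

\begin{lemma}\label{lem:polar}
Let $\varphi$ be bounded and nondecreasing with $\E[\varphi f_k]=0$, and let $h$ be as above.

{\rm(i)} If $h\ge0$, then $\E[\varphi h]\le\int_0^{s_k}\tilde\varphi\bar h\,d\nu$.

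{\rm(ii)} If $\bar h/\bar p_k$ is nondecreasing on $[0,s_k)$, then $\int_0^{s_k}\tilde\varphi\bar h\,d\nu\le0$.
\end{lemma}

\begin{proof}
The function $\tilde\varphi$ is nonincreasing and $\int_0^{s_k}\tilde\varphi\bar p_k\,d\nu=0$. So (ii) is Chebyshev's inequality for the measure $\bar p_k\,d\nu$. Also $\tilde\varphi(s)\le0$ for some $s<s_k$. Hence $\tilde\varphi\le0$ on $[s_k,\infty)$, and $\varphi(y)\le\tilde\varphi(s)\le0$ for $y\le0$. This gives (i).
\end{proof}

\subsection{The height distribution of local maxima}
For $k<1$, we call $h$ $\mathcal L_k$-subharmonic if $h(\sqrt{1-k}\,y,z)$ is subharmonic in the usual sense.

\begin{lemma}\label{lem:means}
Let $k<1$. Suppose $h$ is continuous, homogeneous of degree $N$ and $\mathcal L_k$-subharmonic on $\{y>0\}$. Then $\bar h/\bar p_k$ is nondecreasing on $[0,s_k)$.
\end{lemma}

\begin{proof}
The function $h^\circ(y,z)=y^N\bar h(|z|/y)$ is the average of $h$ over rotations of $z$, so it is $\mathcal L_k$-subharmonic. Fix $0<s<s_k$, and let $\gamma$ be the maximum of $\bar h/\bar p_k$ on $[0,s]$. Then $h^\circ-\gamma p_k$ is $\mathcal L_k$-subharmonic and nonpositive on the open cone $\{|z|<sy\}$. If $\gamma$ is attained in $[0,s)$, this function vanishes at an interior point, and so vanishes identically by the strong maximum principle. In every case $\gamma$ is attained at $s$. Since $s$ is arbitrary, the ratio is nondecreasing.
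\end{proof}

\begin{lemma}\label{lem:compare}
Let $k\le1$, and suppose $\rho_t^2K_t(v,w)\ge k$ for all orthonormal $v,w$. Then, for bounded $\psi\ge0$ and bounded nondecreasing $\varphi$,
\begin{equation}\label{eq:compare}
\E[\psi f]\ge\E[\psi f_k],\qquad\frac{\E[\varphi f]}{\E[f]}\le\frac{\E[\varphi f_k]}{\E[f_k]}.
\end{equation}
\end{lemma}

\begin{proof}
First let $k<1$. Consider a point where $H\succ0$, and let $e_1,\dots,e_N$ be orthonormal eigenvectors of $H$, with eigenvalues $\lambda_i>0$. In this basis, for symmetric $B$,
\[
\frac{d^2}{d\tau^2}\Big|_{\tau=0}\det(H+\tau B)=\sum_{i\ne l}(B_{ii}B_{ll}-B_{il}^2)\prod_{r\ne i,l}\lambda_r.
\]
By \eqref{eq:Gauss} and Lemma \ref{lem:canon}, for $i\ne l$,
\[
1+\sum_j\big[(W_j)_{ii}(W_j)_{ll}-(W_j)_{il}^2\big]=\rho_t^2K_t(e_i,e_l).
\]
Taking $B=I$ with weight $1-k$ and $B=W_1,\dots,W_n$ with weight one, we obtain
\[
\mathcal L_kf=\sum_{i\ne l}\big(\rho_t^2K_t(e_i,e_l)-k\big)\prod_{r\ne i,l}\lambda_r\ge0\qquad\text{on }\{H\succ0\}.
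\]
At every other point $f$ takes its minimum value $0$, so the sub-mean-value inequality holds there trivially. Thus $f$ is $\mathcal L_k$-subharmonic, and by Lemma \ref{lem:means}, $\bar f/\bar p_k$ is nondecreasing on $[0,s_k)$. The same conclusion for $k=1$ follows by applying this with $k'<1$ and letting $k'\uparrow1$.

Since $\bar f(0)=\bar p_k(0)=1$, we get $\bar f\ge\bar f_k$ everywhere, and \eqref{eq:polar} gives the first inequality in \eqref{eq:compare}. For the second, subtract a constant from $\varphi$ so that $\E[\varphi f_k]=0$, and apply both parts of Lemma \ref{lem:polar} to $h=f$.
\end{proof}

\begin{theorem}\label{thm:curv}
Let $N\ge2$, $k\le1$ and $\rho_t\le\rho\le1$. Suppose all sectional curvatures of the induced metric at $t$ are at least $k/\rho_t^2$. Then the peak height distribution of the centered field $Z$ satisfies
\[
F_t(u)\le F^*_{k,\rho}(u),\qquad u\in\R.
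\]
\end{theorem}

\begin{proof}
Let $a=F^*_{k,\rho}(u)$ and $\varphi=\psi_{\rho,u}-a$, so that $\E[\varphi f_k]=0$. Lemmas \ref{lem:rho} and \ref{lem:compare} give $G_t(u)-aJ_t\le\rho_t^{-N}\E[\varphi f]\le0$.
\end{proof}

\begin{corollary}\label{cor:3D}
Let $\rho_t\le\rho\le1$, and suppose the sectional curvatures at $t$ are nonnegative, as they are for every stationary field on $\R^N$. Then, for all $u\in\R$,
\[
F_t(u)\le\Fiso_\rho(u)\quad\text{if }N=2,\qquad\qquad F_t(u)\le\gamma_3\,\Fiso_\rho(u)\quad\text{if }N=3,
\]
where $\gamma_3=32\sqrt2\,(29-6\sqrt6)/625<1.036$.
\end{corollary}

\begin{proof}
Let $f^{\rm iso}$ be the function $f$ of an isotropic field. For $N=2$, we have $n=2$, $p_0=y^2-|z|^2/2$ and
\[
W^0=\frac1{\sqrt2}\begin{pmatrix}\xi_1&\xi_2\\ \xi_2&-\xi_1\end{pmatrix}.
\]
So $f^{\rm iso}=f_0$ and $F^*_{0,\rho}=\Fiso_\rho$.

For $N=3$, the first inequality in \eqref{eq:compare}, applied to $f^{\rm iso}$, gives $F^*_{0,\rho}(u)\le\Fiso_\rho(u)\,\E[f^{\rm iso}]/\E[f_0]$. Here $n=5$ and $p_0=y^3-\frac35y|z|^2$. Since $\int_b^\infty y(y^2-b^2)\phi(y)dy=2\phi(b)$,
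\[
\E[f_0]=2\,\E\,\phi\big(\sqrt{3/5}\,|\xi|\big)=\sqrt{2/\pi}\,(5/8)^{5/2}.
\]
By \cite[Section IV]{BBKS86}, an isotropic field on $\R^3$ with $\E|\nabla Z|^2=3$ and $\E(\Delta Z)^2=9$, for which $\rho_t=1$, has $(29-6\sqrt6)/(8\pi^25^{3/2})$ peaks per unit volume on average. By \eqref{eq:KR}, $\E[f^{\rm iso}]$ is $(2\pi)^{3/2}$ times this number. The quotient $\E[f^{\rm iso}]/\E[f_0]$ equals $\gamma_3$.
\end{proof}

We do not know whether $\gamma_3$ can be replaced by $1$.

\begin{remark}\label{rem:pointwise}
For $N=2$, Theorem \ref{thm:curv} is sharp for all $k$ and $\rho$. With independent standard normal $\zeta_i$, consider
\[
Z(t)=\frac{\zeta_0+\zeta_1t_1+\zeta_2t_2+\beta\zeta_3(t_1^2-t_2^2)+2\beta\zeta_4t_1t_2}{\sqrt{1+|t|^2+\beta^2|t|^4}}.
\]
At $t=0$ it has $\rho_t=1$, curvature $k=1-8\beta^2$ and $f=f_k$, so equality holds. Mixing with an independent Gaussian constant gives the other values of $\rho$. By \eqref{eq:tail}, at this point $F_t(u)/\Fiso_1(u)\to\E[f_0]/\E[f_k]$ as $u\to\infty$, and this limit tends to infinity with $\beta$. Thus, without a curvature assumption, no multiple of the isotropic formula bounds $F_t$ pointwise.
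\end{remark}

\section{Planar Nonstationary Gaussian Fields}

In this section $N=2$ and $m\equiv0$, and $K(t)$ is the Gaussian curvature of the induced metric. We make no assumption on its size or sign. Here
\[
\bar p_k(s)=1-(1-k)s^2/2=\bar p_0(s)+ks^2/2,\qquad s_0=\sqrt2.
\]

\subsection{A local inequality}
Fix $\rho\in(0,1]$ and $u\in\R$, and let $\varphi=\psi_{\rho,u}-\Fiso_\rho(u)$. Then $\E[\varphi f_0]=0$. Define a constant, which does not depend on the field, by
\[
c_\rho(u)=-\frac12\E\big[\varphi(Y)|\xi|^2\one_{\{|\xi|<\sqrt2Y\}}\big]=-\int_0^{\sqrt2}\tilde\varphi(s)\frac{s^2}2\,\nu(ds).
\]
Since $s^2/\bar p_0(s)$ is increasing, Lemma \ref{lem:polar}(ii) gives $c_\rho(u)\ge0$. In spherical coordinates on $\R^3$,
\[
\frac12\E\big[|\xi|^2\one_{\{|\xi|<\sqrt2Y\}}\big]=\frac34\int_{1/\sqrt3}^1(1-x^2)\,dx=\frac12-\frac2{3\sqrt3}<\frac18.
\]
As $\varphi\ge-\Fiso_\rho(u)$, it follows that
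\begin{equation}\label{eq:c}
0\le c_\rho(u)\le\Fiso_\rho(u)/8.
\end{equation}
The point of the next lemma is that the bound is linear in the curvature, with the same coefficient for both signs and for all values of $\rho_t$.

\begin{lemma}\label{lem:local}
If $\rho_t\le\rho$, then $G_t(u)-\Fiso_\rho(u)J_t\le-c_\rho(u)K(t)$.
\end{lemma}

\begin{proof}
Write $c=c_\rho(u)$ and $k=\rho_t^2K(t)$. By Lemma \ref{lem:rho}, it suffices to prove
\begin{equation}\label{eq:goal}
\E[\varphi f]\le-ck.
\end{equation}
By \eqref{eq:Gauss}, $k=\E[\det H(Y,\xi)]=1+\det W_1+\det W_2$. Hence the quadratic form $\det H$ has Laplacian $2k$, and the mean of $\det H(1,z)$ over $|z|=s$ is $\bar p_0(s)+ks^2/2$.

\emph{Case 1: $k\le0$.} We claim that $h=f-\det H$ is subharmonic on $\{y>0\}$. It vanishes on the open set $\{H\succ0\}$. On the open set where $H$ has a negative eigenvalue, it equals $-\det H$, whose Laplacian is $-2k\ge0$. At any remaining point, $H$ is positive semidefinite and, by Lemma \ref{lem:canon}, nonzero. So $\tr H>0$ in a neighborhood, and there $h=\max(0,-\det H)$ is a maximum of subharmonic functions. This proves the claim.

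By Lemma \ref{lem:means}, $\bar h/\bar p_0$ is nondecreasing on $[0,\sqrt2)$. The two parts of Lemma \ref{lem:polar}, for the model $f_0$, now give
\[
\E[\varphi f]\le\int_0^{\sqrt2}\tilde\varphi\,\Big(\bar p_0+\frac{ks^2}2+\bar h\Big)d\nu=-ck+\int_0^{\sqrt2}\tilde\varphi\bar h\,d\nu\le-ck.
\]

\emph{Case 2: $0<k\le1$.} Since $s_k\ge\sqrt2$, Lemma \ref{lem:polar}(i) for the model $f_0$ gives
\begin{equation}\label{eq:fk}
\E[\varphi f_k]\le\int_0^{\sqrt2}\tilde\varphi\bar p_k\,d\nu=-ck\le0.
\end{equation}
By Lemma \ref{lem:compare}, $\E[f]\ge\E[f_k]$ and $\E[\varphi f]\le(\E[f]/\E[f_k])\,\E[\varphi f_k]$. Together with \eqref{eq:fk}, this yields \eqref{eq:goal}.

\emph{Case 3: $k>1$.} We compare with $f_1=y^2\one_{\{y>0\}}$. It has $\E[f_1]=1/2$, and $\E[\varphi f_1]\le-c$ by \eqref{eq:fk}. So Lemma \ref{lem:compare} gives $\E[\varphi f]\le-2c\,\E[f]$. A symmetric $2\times2$ matrix with positive determinant is definite, and $H(Y,\xi)$ has a symmetric law. Hence
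\[
2\E[f]=\E[\max(\det H(Y,\xi),0)]\ge\E[\det H(Y,\xi)]=k,
\]
and \eqref{eq:goal} follows.
\end{proof}

\subsection{The expected number of high local maxima}
For a domain $D$ with smooth boundary, $M(Z,\partial D)$ denotes the number of peaks of the restriction of $Z$ to $\partial D$. We write $\chi(\cdot)$ for the Euler characteristic.

\begin{theorem}\label{thm:2D}
Let $Z$ be a smooth, centered, unit-variance Gaussian field with nondegenerate gradient on a surface $T$. Let $u\in\R$ and $\rho\in(0,1]$.

{\rm(i)} If $T$ is compact and $\rho_t\le\rho$ on $T$, then
\[
\E[M_u(Z,T)]\le\Fiso_\rho(u)\,\E[M(Z,T)]-c_\rho(u)\chi(T).
\]
In particular, \eqref{eq:main} holds when $T$ is a sphere or a torus.

{\rm(ii)} If $T\subset\R^2$, $D$ is a relatively compact domain with smooth boundary, and $\rho_t\le\rho$ on $D$, then
\[
\E[M_u(Z,D)]\le\Fiso_\rho(u)\Big(\E[M(Z,D)]+\frac14\E[M(Z,\partial D)]\Big).
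\]
\end{theorem}

\begin{proof}
By \eqref{eq:KR} and Lemma \ref{lem:local}, for every $D$ on which $\rho_t\le\rho$,
\begin{equation}\label{eq:integrated}
\E[M_u(Z,D)]-\Fiso_\rho(u)\,\E[M(Z,D)]\le-\frac{c_\rho(u)}{2\pi}\int_DK\,dV.
\end{equation}
For $D=T$, the Gauss--Bonnet theorem gives $\int_TK\,dV=2\pi\chi(T)$. This proves (i).

For (ii), let $\partial D$ have $b$ components and geodesic curvature $k_g$ in the induced metric. Since $\chi(D)=2-b$, the Gauss--Bonnet theorem gives
\begin{equation}\label{eq:GB}
-\frac1{2\pi}\int_DK\,dV=\frac1{2\pi}\int_{\partial D}k_g\,ds-\chi(D)\le\frac1{2\pi}\int_{\partial D}|k_g|\,ds+b.
\end{equation}
Each boundary component almost surely carries a peak of the restriction, so $b\le\E[M(Z,\partial D)]$.

Let $v$ and $w$ be the unit tangent and normal to $\partial D$. The second derivative of the restriction with respect to arc length is $-A_t(v,v)\pm k_g\langle\nabla Z(t),w\rangle$. The two terms are independent, so its standard deviation $\delta$ is at least $|k_g|$. Formula \eqref{eq:KR} on $\partial D$ then gives
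\[
\E[M(Z,\partial D)]=\frac1{2\pi}\int_{\partial D}\delta\,ds\ge\frac1{2\pi}\int_{\partial D}|k_g|\,ds.
\]
Thus the right side of \eqref{eq:GB} is at most $2\E[M(Z,\partial D)]$. Now (ii) follows from \eqref{eq:c} and \eqref{eq:integrated}.
\end{proof}

\begin{remark}
The factor $\Fiso_\rho(u)$ cannot be lowered for any $\rho$ or $u$. An isotropic field with parameter $\rho$ gives equality in \eqref{eq:integrated}. On a disc of radius $R$, its interior count has order $R^2$ and its boundary count has order $R$.
\end{remark}

\begin{remark}
Give each peak the isotropic p-value $\Fiso_\rho(Z(t))$, that is, use the formula of \cite{CS15,CS18} with $\kappa=\sqrt2\rho$. By Theorem \ref{thm:2D}, the expected number of p-values below $\alpha$ is at most $\alpha$ times the expected number of peaks, up to the boundary term. In this sense the one-parameter description of \cite{C25} survives in 2D as a sharp inequality. The statement concerns expected counts over the whole domain. On a subregion, \eqref{eq:integrated} bounds the possible error.
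\end{remark}

\section{Counterexamples in Higher Dimensions}\label{sec:counter}

\subsection{Trends: $N\ge2$}
Theorem \ref{thm:1D} has no analogue for $N\ge2$. A small nonpositive trend can make almost all peaks high, in the sense of expected counts. The trend below is periodic, so no boundary term can compensate on large domains.

\begin{proposition}
Let $Z$ be stationary and isotropic on $\R^N$, $N\ge2$, with ${\rm Cov}(\nabla Z)=I$, and let $D=(-\frac12,\frac12)^N$. For every $u\in\R$ and $\varepsilon>0$, there is a smooth $\mathbb Z^N$-periodic trend with $-\varepsilon\le m\le0$ and $|\nabla m|\le\varepsilon$ such that
\[
\E[M_u(X,D)]\ge(1-\varepsilon)\,\E[M(X,D)].
\]
\end{proposition}

\begin{proof}
For a symmetric matrix $B$, let $B'$ be obtained by deleting its first row and column. By isotropy, $\E[Z(t)\,|\,A_t']$ is a positive multiple of $\tr A_t'$, and the conditional variance is at most one. So we can fix $a>0$ so large that
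\begin{equation}\label{eq:a}
\E[\one_{\{Z(t)>u+\varepsilon\}}\detp(A_t'-aI)]>(1-\varepsilon)\,\E[\detp(A_t'-aI)].
\end{equation}
Let $\eta\ge0$ be smooth, compactly supported and equal to $|t|^2/2$ near $0$. On $D$, put $m_0(t)=-\varepsilon/2+a\delta^2\eta(t/\delta)$. For small $\delta$, the function $m_0$ is constant near $\partial D$, satisfies $m_0\le-\varepsilon/4$ and $|\nabla m_0|\le\varepsilon/2$, and has Hessian $aI$ on a ball around $0$. Let $\zeta\ge0$ be a nonzero smooth function supported in that ball, and extend
\[
m_\omega(t)=m_0(t)+\omega^{-3/2}\zeta(t)\cos(\omega t_1)
\]
periodically from $D$. For large $\omega$ it satisfies the required bounds, and uniformly in $t\in D$,
\[
-\nabla^2m_\omega(t)=-\nabla^2m_0(t)+\sqrt\omega\,\zeta(t)\cos(\omega t_1)\,e_1e_1^T+o(1).
\]

For real $\lambda$, the quantity $\detp(B+\lambda e_1e_1^T)$ equals $(\lambda\det B'+\det B)_+$ if $B'\succ0$, and is zero otherwise. It therefore differs from $\lambda_+\detp B'$ by at most $|\det B|$. Substituting in \eqref{eq:KR}, we find for bounded $\psi$ that, as $\omega\to\infty$,
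\[
\omega^{-1/2}\,\E\sum_{\substack{t\in D\\ \text{peak of }Z+m_\omega}}\psi(Z(t))\longrightarrow C\,\E[\psi(Z(0))\detp(A_0'-aI)],
\]
where $C=\pi^{-1}(2\pi)^{-N/2}\int\zeta e^{-|\nabla m_0|^2/2}dt>0$. Take $\psi=1$ and $\psi=\one_{(u+\varepsilon,\infty)}$. Since $Z(t)>u+\varepsilon$ implies $X(t)>u$, the claim follows from \eqref{eq:a} for large $\omega$.
\end{proof}

\subsection{Nonstationarity: $N\ge3$}
The proof of Theorem \ref{thm:2D} uses that the total curvature of a planar domain is determined by its boundary. In higher dimensions, a periodic metric can have negative scalar curvature everywhere.

\begin{proposition}
For every $N\ge3$ there are $\rho<1$, $\varepsilon>0$ and a smooth, centered, unit-variance Gaussian field on $\R^N$ with the following properties. Its law is periodic in $t_3$ and stationary in the other coordinates, $\rho_t\equiv\rho$, and for all sufficiently large $u$ and all $D$,
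\[
\E[M_u(Z,D)]\ge(1+\varepsilon)\,\Fiso_\rho(u)\,\E[M(Z,D)].
\]
\end{proposition}

\begin{proof}
Regard $L^2([0,2\pi],d\theta/2\pi;\mathbb C)\oplus\R^{N-3}$ as a real Hilbert space, and map $\R^N$ into it by
\[
\Gamma(t)=\big(\theta\mapsto e^{i(t_1\cos\theta+t_2\sin\theta)}\cos(\theta-t_3),\ t_4,\dots,t_N\big).
\]
Let $Z_L$ be the centered Gaussian field with the smooth covariance $\exp(-L^2\|\Gamma(s)-\Gamma(t)\|^2/2)$. Write $x=(t_1,t_2)$, and let $R_\alpha$ be the rotation by $\alpha$. The covariance is invariant under translations of the coordinates other than $t_3$, and under the screw motions $(x,t_3)\mapsto(R_\alpha x,t_3+\alpha)$. These maps act transitively, so $\rho_t$ and $F_t$ do not depend on $t$.

The metric pulled back by $\Gamma$ is
\[
dx^TS\,dx+\tfrac12dt_3^2+dt_4^2+\dots+dt_N^2,\qquad S=R_{t_3}\,{\rm diag}(\tfrac38,\tfrac18)\,R_{t_3}^T.
\]
A metric $d\tau^2+dx^TS(\tau)dx$ with constant $\det S$ has scalar curvature $-\frac14\tr[(S^{-1}\partial_\tau S)^2]$. With $\tau=t_3/\sqrt2$, this equals $-4/3$. The metric induced by $Z_L$ is $L^2$ times the one above, so \eqref{eq:Gauss} gives
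\begin{equation}\label{eq:scal}
\E[(\tr A_t)^2-\tr(A_t^2)]=-\tfrac43L^{-2}.
\end{equation}
By the chain rule, the covariance $\Sigma_L$ of $A_t$ has entries
\[
\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+L^{-2}\langle{\rm II}_{ij},{\rm II}_{kl}\rangle,
\]
where ${\rm II}$ is the second fundamental form of $\Gamma$. Thus $\Sigma_L=\Sigma_\infty+L^{-2}\Sigma'$, where $\Sigma_\infty$ is positive definite and $O(N)$-invariant. In particular, $\rho_t^2\to N/(N+2)<1$ as $L\to\infty$.

For a centered Gaussian symmetric matrix $A$ with positive definite covariance operator $\Sigma$, put
\[
Q(\Sigma)=\langle I,\Sigma^{-1}I\rangle^{N/2}\,\E[\detp A].
\]
Then $Q(\Sigma_L)=\rho_t^NJ_t$. The function $Q$ is smooth and $O(N)$-invariant, so its differential at $\Sigma_\infty$ is $O(N)$-invariant. Hence
\[
Q(\Sigma_L)=Q(\bar\Sigma_L)+O(L^{-4}),
\]
where $\bar\Sigma_L$ is the average of $\Sigma_L$ over $O(N)$.

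Being invariant, $\bar\Sigma_L$ is the covariance of $a_L(YI+\sigma_LW^0)$ for some $a_L,\sigma_L>0$, and $a_L$ has a positive limit. Therefore $Q(\bar\Sigma_L)=q(\sigma_L)$, where $q(\sigma)=\E[\detp(YI+\sigma W^0)]$. Averaging does not change \eqref{eq:scal}, and $\E\tr[(W^0)^2]=N(N-1)$. So
\[
a_L^2N(N-1)(\sigma_L^2-1)=\tfrac43L^{-2}.
\]
For $y>0$ and traceless $W\ne0$, the function $\sigma\mapsto\log\det(yI+\sigma W)$ is strictly concave where the matrix is positive definite, and has zero derivative at $\sigma=0$. For $y\le0$, $\detp(yI+\sigma W)=0$. Differentiating under the expectation gives $q'(1)<0$.

It follows that $\rho_t^NJ_t<q(1)$ for large $L$. Fix such an $L$, with $\rho=\rho_t<1$. An isotropic field with parameter $\rho$ has $J_t=\rho^{-N}q(1)$. By \eqref{eq:tail},
\[
\lim_{u\to\infty}\frac{F_t(u)}{\Fiso_\rho(u)}=\frac{q(1)}{Q(\Sigma_L)}>1.
\]
Since $F_t$ does not depend on $t$, we have $\E[M_u(Z_L,D)]=F_t(u)\,\E[M(Z_L,D)]$, which completes the proof.
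\end{proof}

\end{document}
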